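# The Exact Cost of Lyapunov-Certified Safety in Networked Control over State-dependent Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nonlinear plant is controlled over a wireless link whose dropout probability depends on the transmission power and on the state of a Markov decision process (MDP). Hu and Tamba proposed sufficient safety conditions for this system and minimized the average cost subject to them. Their bound on the probability of leaving the safe set is of order $1/R$, where $R$ is the size of that set relative to the disturbance. We solve the co-design problem with a matching converse, in the worst case over plants that share a Lyapunov certificate, for unichain MDPs and dropout probabilities in $(0,1)$. For every $\kappa>0$, the infimal cost of an exit probability $o(R^{-\kappa})$, over history-dependent policies without acknowledgements, is the value of an explicit linear program. At any smaller budget, the exit probability is at least a constant times $R^{-\kappa}$ for all $R\ge1$. With acknowledgements, and for MDPs that are irreducible under every stationary policy, we find the smallest safe set compatible with a given excess cost and exit probability. This is exact up to a constant factor, except in one degenerate case where the bounds are coarser. We also show that the stationary-average condition of Hu and Tamba does not imply safety in expectation.

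**Note to Practitioners**—A sufficient safety condition does not tell a designer whether a cheaper or safer design exists. This paper computes the budget that each level of reliability requires when the plant is known only through a Lyapunov function. The policies store one number and one alarm bit, and switch among at most three lookup tables. A detailed model of a particular plant may permit further savings.

## I. Introduction

### A. Background and Motivation

Vehicles and cranes on a factory floor obstruct the radio links that close feedback loops. Routing the vehicles and choosing the transmission power are therefore parts of one design problem. Hu and Tamba [1] model the vehicles by an MDP and the networked control system (NCS) by a randomly switched system. They first derive safety conditions and then minimize the average cost over the policies that meet them.

This leaves two questions open. The first is how much of the resulting cost is required by safety itself. The second is what it costs to make violations rarer than their conditions guarantee. Both call for lower bounds that hold for all policies.

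### B. Relevant Work and Contributions

The design in [1], which builds on [2], consists of two programs. A linear program (LP) constrains the stationary dropout probability [1, Thms. 5.2, 6.3]. A quadratic program constrains the one-step dropout probability at every state, and gives almost sure safety and an exit probability $O(1/R)$ [1, Thms. 5.5, 5.7, 6.5]. The second program is restricted to stationary policies and needs a semidefiniteness hypothesis.

Later work treats Markov channels by sufficient conditions and polynomial optimization [3], and several loops under a prescribed one-step Lyapunov decrease [4]. Wu et al. [5] obtain almost sure stability of MDP-switched linear systems from an LP with a logarithmic constraint. The sufficiency part of our case $\kappa=0$ is essentially their argument. These results do not bound the exit probability from below.

Power-law tails of uncontrolled random affine recursions go back to Kesten [6]. See [7] for Markov coefficients and [8] for filtering with packet losses. The eigenvalue and LP tools used here come from risk-sensitive control [9]–[11], and our constraint function is an effective bandwidth [12]. Alternating between a cheap strategy and a safe one is an idea from quantitative games [13]. Threshold policies with opposite drifts, and the distinction between regular and corner operating points, come from power–delay tradeoffs in queues [14]–[16].

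Our contributions concern the worst case over plants with a given Lyapunov certificate, under the assumptions of Section IV.

- For the policies of [1], which use no acknowledgements, Theorem 6.2 identifies the infimal cost of every exit exponent with the value of an LP. The MDP need only be unichain. The main new step is Theorem 5.3, a lower bound on the exit probability for every such policy and every $R\ge1$.
- For policies with acknowledgements and irreducible MDPs, Theorem 6.5 gives the joint tradeoff among cost, exit probability and size of the safe set. Outside a degenerate case, it is exact up to a constant factor.

Sections II–IV give the model, definitions and assumptions. Section V derives the safety conditions, and Section VI solves the co-design problem. Section VII contains examples and Section VIII concludes. The longer proofs are in the Appendix.

**Notations:** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on the model and on the exponent under discussion. Also $x^+=\max(x,0)$, $x^-=(-x)^+$, and $\Delta Y_k=Y_{k+1}-Y_k$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and $\inf\emptyset=\infty$.

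## II. Heterogeneous System Framework

### A. Markov Decision Process

The MDP has a finite state set $S$, an initial state $s_0$, finite action sets $A(s)$, transition probabilities $P(s'|s,a)$ and costs $c_M(s,a)$. The power $p$ is chosen from a finite set $\Omega_p$ at cost $c_p(p)$. A joint action is $u=(a,p)$, and its cost is $c(s,u)=c_M(s,a)+\lambda c_p(p)$ with $\lambda>0$. We write $(Ph)(s,u)=\sum_{s'}P(s'|s,a)h(s')$.

### B. Nonlinear Networked Control System

Let $\gamma_k=1$ if packet $k$ arrives and $\gamma_k=0$ otherwise. Let $\mathcal G_k$ be the past up to and including $(s_k,u_k)$. Given $\mathcal G_k$, the variables $s_{k+1}$ and $\gamma_k$ are independent, and
$$\mathbb P\{\gamma_k=0\mid\mathcal G_k\}=\theta(s_k,p_k).\tag{1}$$
The closed loop is
$$z_{k+1}=f_{\gamma_k}(z_k,w_k),\qquad |w_k|\le M_w,\tag{2}$$
where $M_w>0$ and the disturbance is otherwise arbitrary.

## III. Stochastic Safety and Efficiency

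A *no-ACK policy* draws $u_k$ from a distribution that depends on $(s_0,u_0,\dots,s_k)$. This is the information pattern of [1]. Under such a policy the $\gamma_k$ are independent given the entire state–action sequence. An *ACK policy* may also use $\gamma_0,\dots,\gamma_{k-1}$. A *rule* is a stationary policy that depends only on $s_k$, and $\mathcal D$ is the set of deterministic rules.

We use global forms of the three notions in [1].

**Definition 3.1 (Stochastic Safety).** System (2) is

- *asymptotically safe in expectation* (ASE) if, for $w=0$, $\mathbb E|z_k|$ is bounded by a $\mathcal{KL}$ function of $(|z_0|,k)$;
- *almost surely asymptotically safe* (ASAS) if, for $w=0$, $z_k\to0$ almost surely and $\sup_k|z_k|\to0$ in probability as $z_0\to0$;
- *practically safe in probability* (PSP) if, for every $z_0$ and every disturbance, the *exit probability* $\limsup_k\mathbb P\{|z_k|>r\}$ tends to zero as $r\to\infty$.

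**Definition 3.2 (Stochastic Efficiency).** The cost of a policy $\mu$ is
$$J(\mu)=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,c(s_k,u_k).\tag{3}$$

## IV. Standing Assumptions

**Assumption 4.1 (Lyapunov Certificate).** There are $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\chi\in\mathcal K$, numbers $0<\ell_1<1<\ell_0$ and a function $V$ such that, for $i=0,1$,
$$\alpha_1(|z|)\le V(z)\le\alpha_2(|z|),\qquad V(f_i(z,w))\le\ell_iV(z)+\chi(|w|).\tag{4}$$

A policy *guarantees* a property if the property holds for every plant that satisfies (4) with the given $\alpha_1,\alpha_2,\chi,\ell_0,\ell_1$.

**Remark 4.2.** In [1] there are two Lyapunov functions, with rates $\lambda_i$ and with $V_i\le\varrho V_j$. Then $V=\min(V_0,V_1)$ satisfies (4) with $\ell_i=\varrho\lambda_i$. The conditions of [1] depend only on these two products, and our converses are exact for the same data. We do not claim that separate knowledge of $\varrho>1$ is useless.

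For real $t$, define the following functions of $(s,u)$, where $\theta=\theta(s,p)$:
$$m_t=\theta\ell_0^t+(1-\theta)\ell_1^t,\qquad g_t=\frac{\log m_t}{t}\ \ (t\neq0),\qquad g_0=\theta\log\ell_0+(1-\theta)\log\ell_1.\tag{5}$$
Let $\mathcal X$ be the polytope of probability vectors $X(s,u)$ that satisfy
$$\sum_uX(s',u)=\sum_{s,u}X(s,u)P(s'|s,a)\qquad\text{for all }s'.$$
Write $X[\phi]=\sum_{s,u}X(s,u)\phi(s,u)$, and write $X(s)$ or $X(E)$ for the mass of a state or a set of states.

**Assumption 4.3 (Unichain MDP).** All dropout probabilities lie in $(0,1)$, every rule in $\mathcal D$ has a single recurrent class, and $X[g_0]<0$ for some $X\in\mathcal X$.

Assumptions 4.1 and 4.3 hold throughout. Only Section VI-B needs the next one.

**Assumption 4.4 (Irreducible MDP).** Every rule in $\mathcal D$ induces an irreducible chain.

We use these standard facts about unichain MDPs [17], [18].

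- Under any policy, every limit point $X$ of the frequencies $T^{-1}\sum_{k<T}\mathbb P\{s_k=s,u_k=u\}$ lies in $\mathcal X$ and has $X[c]\le J(\mu)$. We call $X$ a *limit frequency*.
- Each $X\in\mathcal X$ is the limit frequency of any rule that uses the probabilities $X(s,u)/X(s)$ wherever $X(s)>0$.
- The vertices of $\mathcal X$ are the limit frequencies $X_\pi$ of the rules $\pi\in\mathcal D$.
- The Poisson equation of every rule has a solution.

We also need a Chernoff bound. Suppose that $\zeta_k=\zeta(s_k,u_k,\gamma_k)$ has negative stationary mean under a rule. Then there are $\sigma>0$, $\eta<1$ and $C$ such that, from every initial state,
$$\mathbb E\exp\Big(\sigma\sum_{k<n}\zeta_k\Big)\le C\eta^n.\tag{6}$$
To see this, choose a block length for which the expected sum is negative from every state. For small $\sigma$ the exponential moment of one block is then below one, and the Markov property gives (6).

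## V. Stochastic Safety

Safety is governed by two scalar sequences:
$$L_k=\prod_{j<k}\ell_{\gamma_j},\qquad W_0=1,\quad W_{k+1}=\ell_{\gamma_k}W_k+1.\tag{7}$$
Note that $W_k=\sum_{j=0}^kL_k/L_j$. Put
$$\rho_\mu(R)=\limsup_{k\to\infty}\mathbb P\{W_k>R\}.$$

**Proposition 5.1.** Let $\mu$ be any policy.

(a) It guarantees ASAS if and only if $L_k\to0$ almost surely. If $\alpha_1(r)$ is a multiple of $r^q$, it guarantees ASE if and only if $\mathbb EL_k^{1/q}\to0$.

(b) It guarantees PSP if and only if $\rho_\mu(R)\to0$ as $R\to\infty$. In that case, with $R=\alpha_1(r)/\chi(M_w)$, the exit probability for any radius larger than $r$ is at most $\rho_\mu(R)$. For one plant, initial state and disturbance, the exit probability for radius $r$ equals $\rho_\mu(R)$.

(c) If $\sup_k\mathbb EW_k^t<\infty$ for some $t>0$, then $L_k\to0$ almost surely, and $\mathbb EL_k^{t'}\to0$ for $0<t'<t$.

*Proof:* By (4), $V(z_k)\le L_kV(z_0)+\chi(M_w)W_k$, and the last term is absent when $w=0$. The scalar plant
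$$f_i(z,w)=\alpha_1^{-1}\big(\ell_i\alpha_1(|z|)+\chi(|w|)\big),\qquad V(z)=\alpha_1(|z|),$$
has $V(z_k)=L_kV(z_0)$ when $w=0$. It has $V(z_k)=\chi(M_w)W_k$ when $|w_k|\equiv M_w$ and $V(z_0)=\chi(M_w)$. This proves (a), and the necessity and equality claims in (b).

From (7),
$$L_k=W_k\prod_{j=1}^k(1-W_j^{-1})\le W_k\exp\Big(-\sum_{j=1}^kW_j^{-1}\Big).$$
With probability at least $1-\rho_\mu(R)$, we have $W_j\le R$ infinitely often. If $\rho_\mu(R)\to0$, the series therefore diverges almost surely, and $L_k\to0$ in probability. This completes (b).

For (c), Jensen's inequality gives $k^{-1}\sum_{j=1}^kW_j^{-1}\ge(k^{-1}\sum_{j=1}^kW_j^t)^{-1/t}$. By Markov's inequality, $\sum_{j=1}^kW_j^{-1}<\sqrt k$ has probability $O(k^{-t/2})$. The Borel–Cantelli lemma along powers of two shows that the sum is eventually at least $\sqrt{k/2}$. The same lemma gives $W_k\le k^{2/t}$ eventually. Hence $L_k\to0$ almost surely. Finally, $L_k^{t'}\le W_k^{t'}$ is uniformly integrable. ∎

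The last condition in Assumption 4.3 is necessary for ASAS. If it fails, LP duality gives $h$ with $g_0+Ph\ge h$. Then $\log L_k+h(s_k)$ is a submartingale with bounded increments, and it cannot tend to $-\infty$.

Some MDP states may be incompatible with a given exponent $\kappa>0$. To identify them, put $M_tv=m_t\,Pv$, and let $M_t^\pi$ be the corresponding matrix under a rule $\pi$. Define
$$\mathcal C_\kappa=\{v\ge0:\ (M_\kappa v)(s,u)\ge v(s)\text{ for all }s,u\},$$
$$S_\kappa=\{s:\ v(s)=0\text{ for all }v\in\mathcal C_\kappa\},\qquad S_0=S.$$
One LP finds $S_\kappa$: maximize $\sum_s\min(v(s),1)$ over $\mathcal C_\kappa$ and take the zero set of a maximizer. The next statement is a duality argument in the manner of [10].

**Proposition 5.2.** Let $\kappa>0$. Some $v_\kappa\in\mathcal C_\kappa$ is positive at every state outside $S_\kappa$. If $S_\kappa\neq\emptyset$, there is a rule $\pi\in\mathcal D$ under which $S_\kappa$ is closed and the restriction of $M_\kappa^\pi$ to $S_\kappa$ has spectral radius below one.

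*Proof:* The first claim holds because $\mathcal C_\kappa$ is closed under addition.

The functional $\sum_{s\in S_\kappa}v(s)$ vanishes on $\mathcal C_\kappa$. By Farkas' lemma there are $y(s,u)\ge0$ such that, with $\bar y(s)=\sum_uy(s,u)$,
$$\bar y(s')\ge\mathbf 1_{S_\kappa}(s')+\sum_{s,u}y(s,u)m_\kappa(s,u)P(s'|s,a).$$
Let $\nu$ be a rule that uses the probabilities $y(s,u)/\bar y(s)$ wherever $\bar y(s)>0$, and let $N=M_\kappa^\nu$. Iteration gives $\sum_n\mathbf 1_{S_\kappa}^{T}N^n\le\bar y^T$. Hence $\phi=\sum_nN^n\mathbf 1$ is finite on $S_\kappa$.

The sequence $N^nv_\kappa$ is nondecreasing and tends to zero on $S_\kappa$. Thus $Nv_\kappa=0$ there, so the actions used by $\nu$ never leave $S_\kappa$. Among these actions let $\pi(s)$ minimize $(M_\kappa\phi)(s,u)$. Then $M_\kappa^\pi\phi\le N\phi=\phi-1$ on $S_\kappa$, which proves the claim. ∎

The next two theorems give necessary and sufficient conditions that differ only in the strictness of one inequality.

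**Theorem 5.3.** Let $\kappa>0$, and let $X$ be a limit frequency of a no-ACK policy $\mu$. Then, for every $R\ge1$,
$$X[g_\kappa]\le\log(\ell_0/\ell_1)\,(\ell_0R)^\kappa\rho_\mu(R),\qquad X(S\setminus S_\kappa)\lesssim R^\kappa\rho_\mu(R).\tag{8}$$

*Proof:* See the Appendix. ∎

**Theorem 5.4.** Let $\kappa>0$, and let $X\in\mathcal X$ satisfy $X[g_\kappa]<0$ and $X(S\setminus S_\kappa)=0$. For each $\delta>0$ there is a no-ACK policy $\mu$ that guarantees ASAS and has
$$J(\mu)\le X[c]+\delta,\qquad\rho_\mu(R)=o(R^{-\kappa}).$$
If $s_0\in S_\kappa$, this policy also has $\mathbb EL_k^\kappa\to0$.

*Proof:* See the Appendix. ∎

**Remark 5.5.** The policy normally follows the rule defined by $X$. A counter accumulates the channel risk incurred along the observed states. When the counter is high, the rule of Proposition 5.2 is used until it returns to zero.

The action and the power can be drawn independently, as in [1]. Indeed, replacing $X(s,a,p)$ by $X(s,a)X(s,p)/X(s)$ changes neither the cost nor the constraints.

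## VI. Co-design of Safety and Efficiency

**Problem 6.1.** Minimize $J(\mu)$ over all no-ACK policies, or over all ACK policies, that guarantee a prescribed level of safety.

### A. Co-design without acknowledgements: A linear programming approach

For $\kappa\ge0$, let
$$J_\kappa=\inf\big\{X[c]:\ X\in\mathcal X,\ \ X[g_\kappa]\le0,\ \ X(S\setminus S_\kappa)=0\big\}.\tag{9}$$

**Theorem 6.2.** Suppose Assumptions 4.1 and 4.3 hold, and consider no-ACK policies.

(a) For every $\kappa\ge0$,
$$\inf\{J(\mu):\ \rho_\mu(R)=o(R^{-\kappa})\}=J_\kappa.$$

(b) If $\kappa>0$ and $B<J_\kappa$, there is $b>0$ such that $\rho_\mu(R)\ge bR^{-\kappa}$ for every $R\ge1$ and every policy with $J(\mu)\le B$.

(c) The infimal cost of guaranteeing ASAS is $J_0$. If $\alpha_1(r)$ is a multiple of $r^q$, then ASE can be guaranteed exactly when $s_0\in S_{1/q}$, and its infimal cost is then $J_{1/q}$.

*Proof:* For (b), the continuous function $\max\{X[g_\kappa],X(S\setminus S_\kappa)\}$ is positive on the compact set $\{X\in\mathcal X:X[c]\le B\}$. It is therefore bounded away from zero there, and (8) applies. This also gives the lower bound in (a) for $\kappa>0$.

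For the upper bound, let $\kappa>0$ and $J_\kappa<\infty$. Conditional independence and Jensen's inequality give, for any no-ACK policy,
$$\log\mathbb EL_T^\kappa=\log\mathbb E\prod_{k<T}m_\kappa(s_k,u_k)\ge\kappa\sum_{k<T}\mathbb E\,g_\kappa(s_k,u_k).\tag{10}$$
Applied to the rule $\pi$ of Proposition 5.2, started in $S_\kappa$, this shows $X_\pi[g_\kappa]<0$. Also $X_\pi$ is supported on $S_\kappa$. Mix an optimal solution of (9) with a small multiple of $X_\pi$ and apply Theorem 5.4.

For $\kappa=0$, mix an optimal solution with the vector in Assumption 4.3. Under the resulting rule, (6) gives $\mathbb E(L_k/L_j)^\sigma\le C\eta^{k-j}$. Hence $\sup_k\mathbb EW_k^\sigma<\infty$, and both PSP and ASAS are guaranteed.

Conversely, $\mathbb E\log L_T=\sum_{k<T}\mathbb Eg_0(s_k,u_k)$. Since $W_T\le(\ell_0+1)^T$, we have $\mathbb E\log W_T\le\log R+T\log(\ell_0+1)\mathbb P\{W_T>R\}$. So any policy that guarantees PSP satisfies
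$$\mathbb E\log L_T\le\mathbb E\log W_T=o(T).\tag{11}$$
Under ASAS, Fatou's lemma gives $\limsup_T T^{-1}\mathbb E\log L_T\le0$. In either case every limit frequency has $X[g_0]\le0$, so $J(\mu)\ge J_0$.

It remains to treat ASE. Put $\kappa=1/q$. If $s_0\in S_\kappa$, then $X_\pi$ is feasible in (9), and the policies constructed above guarantee ASE. Conversely, $v_\kappa(s_k)L_k^\kappa$ is a nonnegative submartingale under every policy. If $\mathbb EL_k^\kappa\to0$, it must vanish identically, so $s_k\in S_\kappa$ for all $k$. By (10), every limit frequency is then feasible in (9). ∎

**Remark 6.3.** By Jensen's inequality, $g_\kappa$ increases with $\kappa$, and $v\in\mathcal C_\kappa$ implies $v^{\kappa'/\kappa}\in\mathcal C_{\kappa'}$ for $\kappa'>\kappa$. So $J_\kappa$ is nondecreasing. For all but countably many budgets $B>J_0$, parts (a) and (b) therefore give
$$\inf_{J(\mu)\le B}\rho_\mu(R)=R^{-\kappa(B)+o(1)},\qquad\kappa(B)=\sup\{\kappa:J_\kappa\le B\},$$
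even though the no-ACK policy may be tuned to $R$.

**Remark 6.4.** The one-step condition of [1, Thm. 5.7] gives $\mathbb EL_k\to0$. By part (c), every policy that meets it costs at least $J_1$. Any budget above $J_1$ already gives $\rho_\mu(R)=o(1/R)$.

The LP constraint of [1] reads $X[m_1]<1$. It is stronger than $X[g_1]\le0$, but it omits the constraint involving $S_1$. Section VII-A shows that this omission can lead to an unsafe design.

### B. Co-design with acknowledgements: A threshold approach

Let Assumption 4.4 hold. Inequality (11) is valid for ACK policies too, so PSP still costs at least $J_0$. For $\delta,\epsilon\in(0,\frac14]$, let $R^*(\delta,\epsilon)$ be the infimum of all $R\ge1$ for which some ACK policy guarantees PSP and has
$$J(\mu)\le J_0+\delta,\qquad\rho_\mu(R)\le\epsilon.$$

A solvable LP has a strictly complementary pair of optimal solutions [19]. For (9) with $\kappa=0$, this gives an optimal $X^*$, a multiplier $\beta\ge0$ and a function $h$ such that
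$$\Gamma:=c+\beta g_0+Ph-h-J_0\ge0.\tag{12}$$
Here $\Gamma(s,u)=0$ exactly when $X^*(s,u)>0$, and $\beta=0$ exactly when $X^*[g_0]<0$. Call $u$ *efficient* at $s$ if $\Gamma(s,u)=0$. Let $\mathcal D_0\subset\mathcal D$ be the rules that use only efficient actions. It is nonempty because $X^*(s)>0$ for all $s$.

For $\pi\in\mathcal D$, let $r_\pi(t)$ be the spectral radius of $M_t^\pi$. The function $\log r_\pi$ is convex [20]. It vanishes at zero, has derivative $X_\pi[g_0]$ there, and tends to infinity as $|t|\to\infty$. If $X_\pi[g_0]\neq0$, it has exactly one other root $t_\pi$. Otherwise put $t_\pi=0$. In both cases, $r_\pi(t)<1$ exactly when $t$ lies strictly between $0$ and $t_\pi$. Define
$$\kappa_*=\max_{\mathcal D}t_\pi,\qquad\kappa_+=\max_{\mathcal D_0}t_\pi,\qquad\kappa_-=-\min_{\mathcal D_0}t_\pi,\tag{13}$$
and let $\pi_*,\pi_+,\pi_-$ attain these values. Assumption 4.3 gives $\kappa_*>0$.

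The vector $X^*$ lies in the relative interior of the face of $\mathcal X$ with vertices $X_\pi$, $\pi\in\mathcal D_0$. So exactly one of three cases occurs.

- *Slack:* $\beta=0$. Then $\kappa_+>0$.
- *Regular:* $\beta>0$ and $X_\pi[g_0]\neq0$ for some $\pi\in\mathcal D_0$. Then $\kappa_+>0$ and $\kappa_->0$.
- *Degenerate:* $X_\pi[g_0]=0$ for all $\pi\in\mathcal D_0$. Then $\beta>0$.

Put $F(\delta)=1$ in the slack case. In the regular case put
$$F(\delta)=\begin{cases}\delta^{-1/\kappa_-},&\kappa_-<1,\\ \delta^{-1}\log(1/\delta),&\kappa_-=1,\\ \delta^{-1},&\kappa_->1.\end{cases}$$

The *threshold policy* computes $W_k$ from the acknowledgements. It has parameters $\Lambda>1$, $y_0>1$ and $y_1\ge\Lambda y_0$. An alarm is raised when $W_k\ge y_1$ and is cleared when $W_k<y_1/\Lambda$. The policy uses $\pi_*$ while the alarm is on. Otherwise it uses $\pi_+$ if $W_k\ge y_0$, and $\pi_-$ if $W_k<y_0$.

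**Theorem 6.5.** Suppose Assumptions 4.1, 4.3 and 4.4 hold, and let $\delta,\epsilon\in(0,\frac14]$. In the slack and regular cases,
$$R^*(\delta,\epsilon)\asymp F(\delta)\ \epsilon^{-1/\kappa_*}\ \max(\delta,\epsilon)^{1/\kappa_*-1/\kappa_+}.\tag{14}$$
In the degenerate case, for some constant $C$,
$$e^{1/(C\delta)}\,\epsilon^{-1/\kappa_*}\lesssim R^*(\delta,\epsilon)\lesssim e^{C/\delta}\,\epsilon^{-1/\kappa_*}.\tag{15}$$
For each $\delta$, one threshold policy attains the upper bound for all $\epsilon$ simultaneously. This policy guarantees ASAS. It also guarantees ASE if $\alpha_1(r)$ is a multiple of $r^q$ with $q\kappa_*>1$.

*Proof:* See the Appendix. ∎

**Remark 6.6.** With acknowledgements, every budget above $J_0$ achieves the largest exponent $\kappa_*$, and the budget affects only the prefactor. Without them, the exponent itself must be paid for. Observing the plant state would not improve the lower bounds, since the state of the worst-case plant in Proposition 5.1 is a function of past dropouts.

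## VII. Examples and Results

### A. The stationary-average condition is not sufficient for ASE

Take two states, each retained with probability $0.9$, with one action and one power level. Let $\theta=(0.8,0.1)$, and let $z_{k+1}=\ell_{\gamma_k}z_k$ with $\ell_0=2$ and $\ell_1=0.1$.

The assumptions of [1] hold with $V_0=V_1=|z|$ and $\varrho=1$. The stationary dropout probability is $0.45$, below the threshold $9/19$ of [1, Thm. 5.2]. Yet if the chain starts in the first state, the paths that stay there give
$$\mathbb E|z_k|\ge(0.9\times1.62)^k|z_0|,$$
which diverges for $z_0\neq0$. That theorem is thus false as stated. Its proof replaces the expectation of a product of correlated factors by the product of their expectations. Here $(1,0)\in\mathcal C_1$, so Theorem 6.2(c) correctly reports that ASE is impossible.

### B. The value of memory and of acknowledgements

Let $\ell_0=2$ and $\ell_1=1/2$. At each step the link is shadowed or clear, independently and with equal probability. Low power costs $0$ and high power costs $1$. The dropout probabilities at low and high power are $(5/6,1/6)$ in shadow and $(1/2,1/18)$ otherwise.

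A rule produces independent dropouts with some probability $\bar\theta$. By Theorem 6.2 for a one-state, one-action model, it has $\rho_\mu(R)=o(R^{-\kappa})$, for $\kappa>0$, exactly when $\bar\theta<1/(1+2^\kappa)$. The conditions of [1] require $\bar\theta<1/3$, and hence a cost above $1/2$.

Here $S_\kappa=S$ for $\kappa<3$. Solving (9) gives
$$J_0=\frac14,\qquad J_1=\frac{\log(35/16)}{2\log(7/3)},\qquad J_2=\frac12+\frac{\log(99/64)}{2\log(27/7)}.$$

**Table I. Infimal costs**

| Requirement | Conditions of [1] | Best rule | No-ACK optimum | ACK optimum |
|---|---|---|---|---|
| ASAS | $\ge0.5$ | $0.25$ | $0.25$ | $0.25$ |
| Exit exponent 1 | $\ge0.5$ | $0.5$ | $0.462$ | $0.25$ |
| Exit exponent 2 | not covered | $0.8$ | $0.662$ | $0.25$ |

Memory therefore lowers the cost even when the fading is independent and nothing is acknowledged.

This example is regular, with $\kappa_-=\kappa_+=1$ and $\kappa_*=3$. For $\epsilon\le\delta$, (14) becomes
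$$R^*(\delta,\epsilon)\asymp\delta^{-5/3}\log(1/\delta)\,\epsilon^{-1/3}.$$

## VIII. Conclusion

For plants known through a Lyapunov certificate and a unichain MDP, one family of linear programs gives the infimal cost of every exit exponent without acknowledgements. With acknowledgements and an irreducible MDP, three eigenvalue roots determine the smallest safe set up to a constant factor, outside the degenerate case. The sharp constant in the exponent of (15), and the extension of (14) to MDPs with transient states, are not settled here.

## Appendix: Proofs

Two facts are used repeatedly. First, $\ell_1\le W_{k+1}/W_k\le\ell_0+1$. Second:

**(T)** Given $\mathcal G_k$ and $s_{k+1}$, the variable $W_{k+1}$ takes two values. Their probabilities are bounded below, and their ratio is at least $(\ell_0+1)/(\ell_1+1)>1$.

### Proof of Theorem 5.3

Let $\mathcal H$ be generated by the entire state–action sequence. Put $b=(\ell_0R)^\kappa$ and
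$$\xi_k=\min(W_k^\kappa,b),\qquad \bar\xi_k=\mathbb E[\xi_k\mid\mathcal H]\in[1,b].$$
If $W_k\le R$, then $\xi_{k+1}\ge\ell_{\gamma_k}^\kappa\xi_k$. In all cases $\xi_{k+1}\ge\ell_1^\kappa\xi_k$. Since $\gamma_k$ and $W_k$ are independent given $\mathcal H$,
$$\frac{\bar\xi_{k+1}}{\bar\xi_k}\ge(1-q_k)\,m_\kappa(s_k,u_k)+q_k\ell_1^\kappa,$$
where
$$q_k=\frac{\mathbb E[\xi_k\mathbf 1\{W_k>R\}\mid\mathcal H]}{\bar\xi_k}\le\min\big(1,\ b\,\mathbb P\{W_k>R\mid\mathcal H\}\big).$$
Concavity of the logarithm and $m_\kappa\le\ell_0^\kappa$ give
$$\log\bar\xi_{k+1}-\log\bar\xi_k\ge\kappa g_\kappa(s_k,u_k)-\kappa q_k\log(\ell_0/\ell_1).$$
Take expectations and average over $k<T$. The left side telescopes to at most $(\log b)/T$. Passing to the limit along the subsequence that defines $X$ proves the first inequality in (8).

For the second, normalize $v_\kappa\le1$ and put
$$Q_k=v_\kappa(s_k)W_k^\kappa,\qquad\varphi(x)=x-\log(1+x).$$
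We have $\mathbb E[Q_{k+1}\mid\mathcal G_k]\ge Q_k$, and $\varphi$ is convex and increasing on $[0,\infty)$.

If $s_k\notin S_\kappa$, then $(M_\kappa v_\kappa)(s_k,u_k)>0$. So $v_\kappa(s_{k+1})>0$ with conditional probability bounded below. Given such a value of $s_{k+1}$, the variable $Q_{k+1}$ is bounded away from zero. By (T), the two values of $1+Q_{k+1}$ then have a ratio bounded away from one. Hence the conditional Jensen gap of $\varphi$, which equals $\log\mathbb E(1+Q_{k+1})-\mathbb E\log(1+Q_{k+1})$, is bounded below. It follows that, for a constant $\tau\in(0,1]$,
$$\mathbb E[\varphi(Q_{k+1})\mid\mathcal G_k]\ge\varphi(Q_k)+\tau\mathbf 1\{s_k\notin S_\kappa\}.$$
Let $b'=((\ell_0+1)R)^\kappa$ and $\phi_k=\min(\varphi(Q_k),b')$. When $W_k\le R$, the truncation affects neither $\phi_k$ nor $\phi_{k+1}$. Therefore
$$\mathbb E[\Delta\phi_k\mid\mathcal G_k]\ge\tau\mathbf 1\{s_k\notin S_\kappa\}-2b'\mathbf 1\{W_k>R\}.$$
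Averaging as before completes the proof. ∎

### Proof of Theorem 5.4

Take $\pi$ from Proposition 5.2. Let $\nu$ use the probabilities $X(s,u)/X(s)$ where $X(s)>0$, and agree with $\pi$ elsewhere. The set $S_\kappa$ is closed under both rules.

By continuity there are $t>\kappa$ and $\tau>0$ such that $\zeta=\log m_t+\tau$ has $X[\zeta]<0$, and $e^\tau M_t^\pi$ has spectral radius below one on $S_\kappa$. Write $\zeta_k=\zeta(s_k,u_k)$. Together with (6), this gives $\sigma>0$ and $\eta<1$ such that, from every state in $S_\kappa$,
$$\mathbb E^\nu\exp\Big(\sigma\sum_{k<n}\zeta_k\Big)\lesssim\eta^n,\qquad\mathbb E^\pi\exp\Big(\sum_{k<n}\zeta_k\Big)\lesssim\eta^n.\tag{16}$$
In this proof constants may depend on $X$, but not on the parameter $H\ge1$ below.

Suppose first that $s_0\in S_\kappa$. Define
$$Y_0=0,\qquad Y_{k+1}=(Y_k+\zeta_k)^+.$$
The policy uses $\nu$ until $Y_k\ge H$. It then performs a *recovery*, using $\pi$ until $Y_k=0$, and repeats. No acknowledgement is needed.

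If a recovery begins at time $k$, then the $\zeta_j$ have summed to at least $H$ under $\nu$ since the last zero of $Y$. Summing (16) over the time of that zero shows that this event has probability $\lesssim e^{-\sigma H}$.

A recovery that begins at time $j$ has $Y_j\le H+\max\zeta$. Conditionally on its start, (16) gives
$$\mathbb E\big[e^{Y_{j+n}}\mathbf 1\{\text{it is still running at }j+n\}\big]\lesssim e^H\eta^n.$$
Outside recoveries $Y_k<H$. Summing over starting times therefore yields $\sup_k\mathbb Ee^{Y_k}<\infty$ and
$$\mathbb P\{\text{a recovery is running at }k\}\lesssim e^{-\sigma H}\sum_{n\ge0}\min(1,e^H\eta^n)\lesssim He^{-\sigma H}.$$

Let $h_\nu$ solve the Poisson equation for $c$ under $\nu$. Outside recoveries, $c(s_k,u_k)+h_\nu(s_{k+1})-h_\nu(s_k)$ has conditional mean $X[c]$ given the history up to $s_k$. During recoveries it is bounded. Hence $J(\mu)\le X[c]+CHe^{-\sigma H}$, which is at most $X[c]+\delta$ for large $H$.

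For $j\le k$ we have $\sum_{i=j}^{k-1}\zeta_i\le Y_k$. Conditional independence of the dropouts gives
$$\mathbb E(L_k/L_j)^t=\mathbb E\prod_{i=j}^{k-1}m_t(s_i,u_i)\le e^{-\tau(k-j)}\,\mathbb Ee^{Y_k}.$$
Apply Minkowski's inequality to $W_k=\sum_jL_k/L_j$ if $t\ge1$, and subadditivity if $t<1$. This gives $\sup_k\mathbb EW_k^t<\infty$. Markov's inequality and Proposition 5.1(c) prove all the claims.

If $s_0\notin S_\kappa$, use $\pi$ until the time $T_0$ at which $S_\kappa$ is entered, and then start the policy above. The time $T_0$ has finite mean, because the closed set $S_\kappa$ contains the only recurrent class of $\pi$. So the cost bound is unchanged.

Mark the restarted sequences with primes. Then $W_{T_0+n}\le W_n'+W_{T_0}L_n'$, and $L_n'\to0$ almost surely. Hence ASAS is guaranteed, and $\rho_\mu(R)\le\sup_{s\in S_\kappa,\,n}\mathbb P_s\{W_n'>R/2\}=O(R^{-t})$. ∎

### Proof of Theorem 6.5

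**Step 1: Preliminaries.** Put $\omega_k=\log\big(1+1/(\ell_{\gamma_k}W_k)\big)\asymp1/W_k$. Then $\log W_T=\log L_T+\sum_{k<T}\omega_k$. Sum (12) along a trajectory and use (11). For every policy that guarantees PSP, this gives
$$J(\mu)-J_0=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[\Gamma(s_k,u_k)+\beta\omega_k\big].\tag{17}$$

Let $(t,\pi)$ be one of $(\kappa_*,\pi_*)$, $(\kappa_+,\pi_+)$ or $(-\kappa_-,\pi_-)$. The second pair is used in the slack and regular cases, and the third only in the regular case. Let $v>0$ be the Perron vector of $M_t^\pi$, whose eigenvalue is one. Then
$$(M_tv)(s,u)\ge v(s)\tag{18}$$
for every action in the first instance, and for every efficient action in the other two. Otherwise, changing $\pi$ at one state gives a rule $\pi'$ with $M_t^{\pi'}v\le v$ and strict inequality in one row. Irreducibility then gives $r_{\pi'}(t)<1$, contradicting (13).

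In the degenerate case, let $h_0\ge0$ solve the Poisson equation for $g_0$ under one rule in $\mathcal D_0$. Then
$$g_0+Ph_0-h_0=0\quad\text{for every efficient action.}\tag{19}$$
Indeed, change that rule to an efficient action $u$ at one state $s$, obtaining $\pi'$. Then $0=X_{\pi'}[g_0]$ equals $X_{\pi'}(s)>0$ times the left side of (19) at $(s,u)$.

In the regular case, define for $y\ge1$
$$\Phi(y)=y^{-\kappa_-}\sum_{j\ge0:\ 2^j\le2y}2^{j(\kappa_--1)}.$$
This is of order $y^{-\kappa_-}$, $(1+\log y)/y$ or $1/y$ when $\kappa_-$ is below, equal to or above one, respectively. Hence $\Phi(y)\lesssim\delta$ implies $y\gtrsim F(\delta)$. Also $\Phi(C_1F(\delta))/\delta\to0$ as $C_1\to\infty$, uniformly in $\delta$.

**Step 2: Comparing the time spent at two levels.** Fix a free ultrafilter on the positive integers. For a bounded sequence $(Y_k)$, let $\langle Y\rangle$ be the limit of $T^{-1}\sum_{k<T}\mathbb EY_k$ along it. This functional is linear and monotone. Events stand for their indicators.

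**Lemma A.1.** Consider a policy that guarantees PSP. Let $t\neq0$ and $v>0$, and put
$$Q_k=v(s_k)W_k^t,\qquad Z_k=Q_{k+1}/Q_k-1,\qquad d=\big\langle(\mathbb E[Z_k\mid\mathcal G_k])^-\big\rangle.$$
If $x,y>0$ and $x^t\le y^t$, then
$$(x/y)^t\,\langle W^t\ge x^t\rangle\lesssim\langle W^t>y^t\rangle+d.\tag{20}$$
The constant depends only on the model, $t$ and $v$.

*Proof:* Choose $K$ with $K^{-1}\le1+Z_k\le K$. For $a>0$, let $\psi_a(\xi)=\xi/a$ for $\xi\le a$ and $\psi_a(\xi)=1+\log(\xi/a)$ for $\xi>a$. Put
$$\sigma_{a,k}=\min(Q_k/a,1),\qquad N_{a,k}=\sigma_{a,k}Z_k-\big[\psi_a(Q_{k+1})-\psi_a(Q_k)\big].$$
Since $\psi_a$ is concave and $\sigma_{a,k}=Q_k\psi_a'(Q_k)$, we have $0\le N_{a,k}\le K+\log K$. Moreover, $N_{a,k}=0$ if $Q_k\le a/K$, and $N_{a,k}=Z_k-\log(1+Z_k)$ if $Q_k\ge Ka$. By (T), the last expression has conditional mean bounded below by a positive constant.

By (11), $\mathbb E\psi_a(Q_T)=o(T)$. So $\langle\sigma_aZ\rangle=\langle N_a\rangle$, and
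$$\langle Q\ge Ka\rangle\lesssim\langle\sigma_aZ\rangle\lesssim\langle Q>a/K\rangle.$$
For $b\ge a$ we have $0\le\sigma_b-(a/b)\sigma_a\le1$. Conditioning on $\mathcal G_k$ gives $\langle\sigma_bZ\rangle-(a/b)\langle\sigma_aZ\rangle\ge-d$. Hence
$$(a/b)\,\langle Q\ge Ka\rangle\lesssim\langle Q>b/K\rangle+d.$$
Take $a=x^t\min v/K$ and $b=Ky^t\max v$. ∎

**Step 3: Lower bounds.** Let $\mu$ guarantee PSP, with $J(\mu)\le J_0+\delta$ and $\rho_\mu(R)\le\epsilon$. Then $\langle W>R\rangle\le\epsilon$, and (17) gives
$$\langle u\text{ is not efficient}\rangle+\beta\langle1/W\rangle\lesssim\delta.\tag{21}$$
Use the vectors of (18) in Lemma A.1. For $t=\kappa_*$ we have $d=0$. For $t=\kappa_+$, (21) gives $d\lesssim\delta$. For $t=-\kappa_-$ in the regular case, we have $(\ell_i+1/W)^t\ge\ell_i^t(1-C/W)$ and $\beta>0$, so again $d\lesssim\delta$.

Let $\bar y=\inf\{y\ge1:\langle W>y\rangle\le\frac12\}$, which is at most $R$. Then $\langle W\le2\bar y\rangle\ge\frac12$ and $\langle W>\bar y/2\rangle\ge\frac12$.

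In the regular case, apply (20) with $t=-\kappa_-$, $x=2\bar y$ and $y=2^j\le2\bar y$. This gives
$$(2^j/\bar y)^{\kappa_-}\lesssim\langle W<2^j\rangle+\delta.$$
Multiply by $2^{-j}$ and sum over these $j\ge0$. Since $\sum_j2^{-j}\mathbf 1\{W<2^j\}\le2/W$, (21) yields $\Phi(\bar y)\lesssim\delta$. Thus $\bar y\gtrsim F(\delta)$. In the slack case this bound is trivial.

In both cases put $\bar\delta=\max(\delta,\epsilon)$. By (20) with $t=\kappa_+$,
$$\langle W>y\rangle\ge C^{-1}(\bar y/y)^{\kappa_+}-C\delta\qquad\text{for }y\ge\bar y/2.$$
Choose $y\asymp\bar y\,\bar\delta^{-1/\kappa_+}$ so that $C^{-1}(\bar y/y)^{\kappa_+}=(C+2)\bar\delta$. Then $\langle W>y\rangle\ge2\bar\delta$. This remains true if $y<\bar y/2$, because $2\bar\delta\le\frac12$.

Since $2\bar\delta>\epsilon$, we have $y<R$. Now (20) with $t=\kappa_*$ gives $(y/R)^{\kappa_*}\bar\delta\lesssim\epsilon$. Hence
$$R\gtrsim F(\delta)\,\bar\delta^{-1/\kappa_+}(\bar\delta/\epsilon)^{1/\kappa_*},$$
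which is the lower bound in (14).

In the degenerate case, put $U_k=\log W_k+h_0(s_k)\ge0$. Its increments are bounded, and $\mathbb E[(\Delta U_k)^2\mid\mathcal G_k]\gtrsim1$ by (T). By (19) and (21), $\langle|\mathbb E[\Delta U_k\mid\mathcal G_k]|\rangle\lesssim\delta$. For $\phi_k=((H-U_k)^+)^2$, Taylor's formula gives
$$0\le\Delta\phi_k+2(H-U_k)^+\Delta U_k\le(\Delta U_k)^2,\tag{22}$$
with equality on the right when $U_k,U_{k+1}\le H$.

Take $H=\log\bar y+C$, with $C$ so large that this equality holds whenever $W_k\le2\bar y$. Averaging (22) gives $1\lesssim H\delta$. Finally, (20) with $t=\kappa_*$ gives $R\gtrsim\bar y\,\epsilon^{-1/\kappa_*}$. This is the lower bound in (15).

**Step 4: Excursions under one rule.**

**Lemma A.2.** Let $\pi\in\mathcal D$ have $t=t_\pi\neq0$. There is $w_\pi\ge1$, equal to one if $t<0$, such that for all $x,y\ge1$,
$$G_\pi(x,y):=\sum_{n\ge0}\sup\,\mathbb P^\pi\{W_0,\dots,W_n\ge w_\pi,\ W_n^t\ge y^t\}\lesssim(x/y)^t.\tag{23}$$
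The supremum is over initial states and over initial values $W_0\ge1$ with $W_0^t\le x^t$. If $t>0$ and $x\ge y\ge w_\pi$, then also
$$\sum_{n\ge0}\sup\,\mathbb P^\pi\{W_0,\dots,W_n\ge y\}\lesssim1+\log(x/y).\tag{24}$$

*Proof:* Under a rule, the law of the dropouts does not depend on $W_0$, and each $W_n$ is increasing in $W_0$. So it suffices to take $W_0=x$. The supremum over initial states is at most the sum over them.

Choose $t'$ strictly between $0$ and $t$ with $|t-t'|<1$. Then $r_\pi(t')<1$. Let $v,v'$ be Perron vectors for $t,t'$, and put $Q=v(s)W^t$ and $Q'=v'(s)W^{t'}$.

If $t<0$, then $\tilde Q:=Q$ has nonpositive drift, and $Q'$ contracts in conditional mean by a factor $\eta<1$. If $t>0$, then $Q'$ contracts in this way for large $W$, while the drift of $Q$ is at most $CW^{t-1}$. Since $t'>t-1$, the function $\tilde Q:=Q+Q'$ has nonpositive drift for $W\ge w_\pi$, once $w_\pi$ is large. In both cases $\tilde Q\asymp W^t$.

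Put $\Psi=\min(\tilde Q/y^t,\ \tau Q'/y^{t'})$. For a small constant $\tau>0$, the second term is the smaller one whenever $W^t\ge y^t$, and it is then bounded below. So, on $\{W_n\ge w_\pi\}$, the drift of $\Psi$ is at most $-C^{-1}\mathbf 1\{W_n^t\ge y^t\}$. Sum up to the first time that $W_n<w_\pi$, and use $\Psi\ge0$ and $\Psi_0\lesssim(x/y)^t$. This proves (23).

The contraction of $Q'$ bounds the $n$th term of (24) by $\min(1,C(x/y)^{t'}\eta^n)$. Summing proves (24). ∎

**Step 5: Upper bound in the slack and regular cases.** Let $K=\ell_0+1$. Use the threshold policy with $\Lambda\ge K$ and $y_0\ge\max(2,w_{\pi_+},w_{\pi_*})$. Define
$$A=\sup_k\mathbb P\{\text{the alarm is raised at }k\},\qquad A'=\sup_k\mathbb P\{\text{the alarm is on at }k\}.$$
An alarm starts with $W\le Ky_1$. Summing over its starting time and using (24) gives $A'\lesssim A\log\Lambda$.

Call a time *intermediate* if the alarm is off and $W\ge y_0$. A run of intermediate times starts either from below, with $W\le Ky_0$, or when an alarm is cleared, with $W<y_1/\Lambda$. At any given time, a start of the second kind has probability at most $A'$. Summing over the start of the run and using (23), we obtain for $y\ge y_0$
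$$\mathbb P\{k-1\text{ is intermediate},\ W_k\ge y\}\lesssim(y_0/y)^{\kappa_+}+A'\big(y_1/(\Lambda y)\big)^{\kappa_+}.\tag{25}$$
An alarm can be raised at $k$ only if $k-1$ is intermediate. So (25) with $y=y_1$ gives $A\lesssim(y_0/y_1)^{\kappa_+}+A'\Lambda^{-\kappa_+}$.

These constants do not depend on $\Lambda$. Fix $\Lambda$ so large that $\Lambda^{-\kappa_+}\log\Lambda$ is small enough to absorb the last term. Then
$$A+A'\lesssim(y_0/y_1)^{\kappa_+}.\tag{26}$$

If $Ky_0\le R\le y_1$ and $W_k>R$, then at time $k-1$ either the alarm is on or the time is intermediate. So (25) and (26) give $\mathbb P\{W_k>R\}\lesssim(y_0/R)^{\kappa_+}$. This bound is trivial for $R<Ky_0$. For $R\ge y_1$ we have $\mathbb P\{W_k>R\}\le A\,G_{\pi_*}(Ky_1,R)$. Since $\kappa_*\ge\kappa_+$, these estimates combine to give, for all $R\ge1$,
$$\sup_k\mathbb P\{W_k>R\}\lesssim\min\big\{(y_0/R)^{\kappa_+},\ (y_0/y_1)^{\kappa_+}(y_1/R)^{\kappa_*}\big\}.\tag{27}$$

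In the regular case we must also bound $\mathbb E[1/W_k]$. Below $y_0$ the policy uses $\pi_-$. The initial run below $y_0$ ends almost surely, because $G_{\pi_-}(1,y_0)<\infty$. Every later run starts with $W\ge\ell_1y_0+1$. Hence (23) gives
$$\limsup_k\mathbb P\{W_k<y\}\lesssim(y/y_0)^{\kappa_-}\qquad(1\le y\le y_0).$$
Combine this with
$$\frac1W\le\frac2{y_0}+\sum_{j\ge0:\ 2^j\le y_0}2^{1-j}\mathbf 1\{W<2^j\}$$
to obtain $\limsup_k\mathbb E[1/W_k]\lesssim\Phi(y_0)$.

Only alarms use inefficient actions. By (17) and (26),
$$J(\mu)-J_0\lesssim(y_0/y_1)^{\kappa_+}+\Phi(y_0),$$
where the last term is absent in the slack case. Take $y_0=C_1F(\delta)$ and $y_1=C_1y_0\delta^{-1/\kappa_+}$, with $C_1$ a large constant. Then $J(\mu)\le J_0+\delta$. The first term in (27) gives the upper bound in (14) for $\epsilon\ge\delta$, and the second gives it for $\epsilon<\delta$.

**Step 6: Upper bound in the degenerate case.** Fix $\Lambda$ with $\log\Lambda\ge1+\max h_0$. Take $y_0=e^H\ge\max(2,w_{\pi_*})$ and $y_1=\Lambda e^H$. Summing (23) over the start of the current alarm gives
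$$\sup_k\mathbb P\{W_k>R\}\lesssim(y_1/R)^{\kappa_*}.\tag{28}$$

Use $U_k$ from Step 3. While the alarm is on, $(H-U_k)^+=0$. While it is off, (19) gives $\mathbb E[\Delta U_k\mid\mathcal G_k]\asymp1/W_k$. Averaging the right inequality in (22) therefore gives $\langle(H-U)^+/W\rangle\lesssim1$. Since $1/W\lesssim e^{-H/2}$ when $U>H/2$, it follows that $\langle1/W\rangle\lesssim1/H$.

Each completed alarm lowers $U$ by at least one, and $U\ge0$. So the number of alarms completed by time $T$ is at most
$$U_0+\sum_{k<T}\Delta U_k\,\mathbf 1\{\text{the alarm is off at }k\}.$$
Its mean is $\lesssim1+\sum_{k<T}\mathbb E[1/W_k]$. By (24), each alarm has bounded conditional mean duration. Hence $\langle\text{the alarm is on}\rangle\lesssim1/H$.

These bounds hold for every ultrafilter, so (17) gives $J(\mu)-J_0\lesssim1/H$. Take $H=C/\delta$. Then (28) is the upper bound in (15).

In all three cases, (27) or (28) gives $\sup_k\mathbb EW_k^t<\infty$ for $0<t<\kappa_*$. The claims about ASAS and ASE follow from Proposition 5.1. ∎
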